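# On the transfer of steplength rules from gradient methods to projection and proximal algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steplength rules are usually designed for the gradient method, then extended to constraints, and finally to proximal operators. We determine which of these two extensions is automatic. The second one is: for a general class of first-order schemes, the projection version and the proximal version have exactly the same worst-case error. The first one is not. We construct a periodic sequence of positive steplengths for which the gradient method converges at the rate $O(1/n)$ on every smooth convex problem, while the projected gradient method cycles on a problem in four variables and has an exponentially growing worst-case error. It follows that even steplengths of optimal order for the gradient method can have an exponentially large error in the presence of constraints.

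*Keywords:* proximal algorithms, steplength selection, gradient projection, long steps, worst-case analysis
*2020 MSC:* 65K05, 90C25, 90C60

## 1. Introduction

The subject of this paper is the convex problem

$$\min_{x\in\mathbb R^d} F(x)\equiv f(x)+g(x),\tag{1}$$

in which $f$ is smooth and $g$ may be non-smooth and take the value $+\infty$. Three cases are traditionally distinguished: the *unconstrained* case $g=0$, the *constrained* case where $g$ is the indicator function of a closed convex set, and the general *composite* case.

An algorithm typically passes through these cases in turn, with a new proof at each stage. Porta and Loris [1], for instance, take the steplength rules of Khobotov [2] and of Armijo from constrained optimization, replace the projections by proximal operators, and establish convergence again. Their work raises a general question: must a steplength rule that is valid in one case remain valid in the next?

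The question is most pressing for long steps. Periodic patterns with steplengths beyond the classical stability limit can speed up the gradient method [3]. The silver schedule of Altschuler and Parrilo [4] reaches the rate $n^{-\log_2(1+\sqrt2)}$, which is optimal among predetermined steplengths [5].

So far the evidence has pointed to a positive answer. Bok and Altschuler showed that the silver rate persists for the proximal gradient method [6]. They also gave a procedure that turns unconstrained proofs into composite ones, subject to conditions that are checked for each method [7]. Optimal momentum methods have composite counterparts [8, 9], and linear rates certified by quadratic Lyapunov functions can be preserved under constraints [10]. Unconstrained and composite worst-case errors are known to differ by bounded factors for some classical methods [11]. The closest negative result known to us is the cycle of Dai and Fletcher for the projected Barzilai–Borwein method [12]. That rule, however, has no guarantee for general smooth convex functions even without constraints.

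We answer the question for both passages. In Section 3 we prove that nothing is lost between the constrained and the composite case: every finite run of a proximal scheme is a limit of runs of the corresponding projection scheme. This explains why identical worst-case values were found for the two cases in the computations of [11]. The link between proximal operators and projections onto epigraphs is classical (see e.g. [13]). The additional ingredient is a rescaling under which the whole algorithm, with its steplengths, is reproduced.

Our main result, in Section 4, is that the passage from the unconstrained to the constrained case can fail completely. There is a periodic steplength sequence that is safe for the gradient method on all smooth convex problems, but for which the projected gradient method does not converge. Section 5 shows that the failure also occurs for schedules with the optimal unconstrained rate. Our examples are Moreau envelopes of polyhedral functions, a type of function familiar from lower complexity bounds [14, 15].

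## 2. Mathematical tools

Convex functions are assumed proper and lower semi-continuous. We write $\mathcal S$ for the class of convex functions, in any finite dimension, whose gradient is $1$-Lipschitz. A Lipschitz constant $L$ is accommodated by dividing all steplengths by $L$. We put $t_+=\max(t,0)$, and $1^m$ denotes $m$ consecutive steplengths equal to $1$.

### 2.1. Proximal operators and envelopes

For a convex function $\varphi$, let $\operatorname{env}\varphi(x)$ and $\operatorname{prox}_\varphi(x)$ be the minimum value and the minimizer of $y\mapsto\varphi(y)+\frac12\|y-x\|^2$. The map $\operatorname{prox}_\varphi$ is non-expansive, and $y=\operatorname{prox}_\varphi(x)$ if and only if $x-y\in\partial\varphi(y)$.

**Lemma 1 (Envelope representation).** *A function $f$ belongs to $\mathcal S$ if and only if $f=\operatorname{env}\varphi$ for some convex $\varphi$. In that case $\nabla f(x)=x-\operatorname{prox}_\varphi(x)$, and $f$ and $\varphi$ have the same minimizers and the same minimum value.*

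*Proof.* See [16, 17]. □

We call $y=\operatorname{prox}_\varphi(x)$ the *foot* of $x$. If $\min\varphi=\varphi(0)=0$ and $q=\nabla f(x)$, then $q\in\partial\varphi(y)$ gives

$$0\le\varphi(y)\le\langle q,y\rangle.\tag{2}$$

**Lemma 2 (Perturbations).** *Let $h$ and $k$ be finite convex functions, $\alpha>0$ and $p=\operatorname{prox}_{\alpha h}(u)$.*

*(i) If $k\ge0$ and $k(p)=0$, then $\operatorname{prox}_{\alpha(h+k)}(u)=p$.*

*(ii) If $k$ is $\ell$-Lipschitz, then $\|\operatorname{prox}_{\alpha(h+k)}(u)-p\|\le\alpha\ell$.*

*(iii) If $0\le h-k\le\delta$, then $\|\operatorname{prox}_{\alpha k}(u)-p\|^2\le\alpha\delta$.*

*Proof.* Part (i) is immediate from the definition. In (ii), the new point equals $\operatorname{prox}_{\alpha h}(u-\alpha s)$ for some subgradient $s$ of $k$. For (iii), add the strong convexity inequalities of the two minimization problems. □

### 2.2. Proximal gradient method

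Given positive steplengths $\alpha_n$, the proximal gradient method is

$$x_{n+1}=\operatorname{prox}_{\alpha_ng}\big(x_n-\alpha_n\nabla f(x_n)\big).\tag{3}$$

It is the gradient method if $g=0$ and the projected gradient method if $g$ is an indicator function.

For $f\in\mathcal S$, a gradient step of length $\alpha$ multiplies $\|\nabla f\|$ by at most $1+\alpha$. It does not increase $\|\nabla f\|$ if $\alpha\le2$, because successive gradients satisfy the cocoercivity inequality $-\alpha\langle q'-q,q\rangle\ge\|q'-q\|^2$. A gradient step of length $1$ maps a point to its foot and does not increase $f$. For such steps we need a standard estimate (cf. [18, 11]).

**Lemma 3 (Unit steps).** *Let $z_k=\operatorname{prox}_\varphi(z_{k-1})$ and $Q_k=z_{k-1}-z_k$. For $n\ge1$ and $w\in\operatorname{dom}\varphi$,*

$$\|z_n-w\|^2+2n\big(\varphi(z_n)-\varphi(w)\big)+n^2\|Q_n\|^2\le\|z_0-w\|^2.$$

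*Proof.* Since $Q_k\in\partial\varphi(z_k)$,

$$\varphi(z_{k-1})\ge\varphi(z_k)+\|Q_k\|^2\tag{4}$$

and

$$\|z_{k-1}-w\|^2-\|z_k-w\|^2\ge\|Q_k\|^2+2\big(\varphi(z_k)-\varphi(w)\big).$$

The norms $\|Q_k\|$ are non-increasing. By (4), the last right-hand side is therefore at least $(1+2(n-k))\|Q_n\|^2+2(\varphi(z_n)-\varphi(w))$. Now sum over $k=1,\dots,n$. □

## 3. From projection algorithms to proximal algorithms

A *scheme* with $n$ steps consists of a set $I\subset\{1,\dots,n\}$ and real coefficients $a_{ki},b_{ki}$. For $k=1,\dots,n$ it forms

$$u_k=x_0-\sum_{i<k}a_{ki}\nabla f(x_i)-\sum_{i<k,\ i\in I}b_{ki}s_i,\qquad \alpha_k=\sum_{i<k}a_{ki}-\sum_{i<k,\ i\in I}b_{ki}.\tag{5}$$

For $k\in I$ we require $\alpha_k>0$ and set $x_k=\operatorname{prox}_{\alpha_kg}(u_k)$ and $s_k=(u_k-x_k)/\alpha_k$. For $k\notin I$ we require $\alpha_k=0$ and set $x_k=u_k$.

The formula for $\alpha_k$ is the consistency condition which ensures that a run started at a minimizer stays there. The class contains (3) and its relaxed and inertial variants, the extragradient iteration of [1], and the methods of [8, 9].

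The *worst-case error* of a scheme is the supremum of

$$\frac{F(x_n)-F(\hat x)}{\|x_0-\hat x\|^2}$$

over all problems (1) with $f\in\mathcal S$, all minimizers $\hat x$, and all $x_0\in\operatorname{dom}g\setminus\{\hat x\}$. We denote it by $E_{\rm unc}$, $E_{\rm con}$ or $E_{\rm comp}$ according to the class of $g$. Clearly $E_{\rm unc}\le E_{\rm con}\le E_{\rm comp}$.

For $\varepsilon>0$ we associate with (1) the constrained problem

$$\min_{(x,t)\in C_\varepsilon}f(x)+\frac t\varepsilon,\qquad C_\varepsilon=\{(x,t):t\ge\varepsilon g(x)\}.\tag{6}$$

Its objective belongs to $\mathcal S$ whenever $f$ does.

**Theorem 1.** *Let $x_k$ be the iterates of a scheme on problem (1), with $f\in\mathcal S$ and $x_0\in\operatorname{dom}g$. Let $(x_k^\varepsilon,t_k^\varepsilon)$ be its iterates on problem (6), started at $(x_0,\varepsilon g(x_0))$. Then, as $\varepsilon\to0$,*

$$x_k^\varepsilon\to x_k,\qquad t_k^\varepsilon=O(\varepsilon),\qquad\text{and}\qquad t_k^\varepsilon/\varepsilon\to g(x_k)\ \text{ for }k\in I.$$

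*Moreover, $E_{\rm con}=E_{\rm comp}$ for every scheme.*

*Proof.* We argue by induction on $k$. We add to the claim that, for $i\in I$, the vector $s_i^\varepsilon$ of problem (6) has the form $(s_i+o(1),\,-1/\varepsilon+O(\varepsilon))$.

By (5) and the induction hypothesis, the point formed at step $k$ is $(u^\varepsilon,-\alpha_k/\varepsilon+\varepsilon c_\varepsilon)$, where $u^\varepsilon\to u_k$ and $c_\varepsilon$ is bounded. This settles the case $k\notin I$.

For $k\in I$ write $t=\varepsilon r$. Up to an additive constant, the projection onto $C_\varepsilon$ minimizes

$$\tfrac12\|x-u^\varepsilon\|^2+\alpha_kr+\tfrac12\varepsilon^2(r-c_\varepsilon)^2\quad\text{subject to }r\ge g(x).$$

Let $p^\varepsilon=\operatorname{prox}_{\alpha_kg}(u^\varepsilon)$ and $m_\varepsilon=\operatorname{env}(\alpha_kg)(u^\varepsilon)$. Both depend continuously on $u^\varepsilon$, so $p^\varepsilon\to x_k$ and $g(p^\varepsilon)\to g(x_k)$. Comparing with the feasible pair $(p^\varepsilon,g(p^\varepsilon))$ and using strong convexity, we obtain

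$$m_\varepsilon+\tfrac12\|x_k^\varepsilon-p^\varepsilon\|^2\le\tfrac12\|x_k^\varepsilon-u^\varepsilon\|^2+\alpha_k\frac{t_k^\varepsilon}\varepsilon\le m_\varepsilon+O(\varepsilon^2).$$

Hence $x_k^\varepsilon\to x_k$ and $t_k^\varepsilon/\varepsilon\to g(x_k)$. The form of $s_k^\varepsilon$ follows, which completes the induction.

If $\hat x$ solves (1), then $(\hat x,\varepsilon g(\hat x))$ solves (6) with the same optimal value. Its distance from the starting point tends to $\|x_0-\hat x\|$. The objective of (6), extended by $+\infty$ outside $C_\varepsilon$, is at least $F(x)$ at every point $(x,t)$. Lower semi-continuity of $F$ now gives $E_{\rm comp}\le E_{\rm con}$. □

**Remark 1.** Distances between iterates and norms of gradient differences also converge, so continuous inequalities between these quantities pass to the limit. For example, the basic estimate for the proximal extragradient method in [1, Theorem 1] is the limit of Khobotov's estimate for projections. Since it holds for arbitrary positive steplengths, it also covers those chosen adaptively.

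## 4. From gradient methods to projection algorithms

The construction has two stages. We first find a finite block of steplengths after which the gradient can be slightly larger for a composite problem than for any unconstrained one. We then compound this small discrepancy over many scales.

### 4.1. The basic block

**Proposition 1.** *There exist a finite sequence $\sigma$ of positive steplengths, numbers $0<\Gamma<v$, a vector $Q\in\mathbb R^2$ of norm $v$, and polyhedral convex functions $\varphi,\psi:\mathbb R^2\to[0,\infty)$ vanishing at $0$, with the following properties.*

*(i) For every $f\in\mathcal S$ with a minimizer $\hat x$, the gradient method with steplengths $\sigma$ ends at a point where $\|\nabla f\|\le\Gamma\|x_0-\hat x\|$.*

*(ii) For $f=\operatorname{env}\varphi$ and $g=\psi$, method (3) with steplengths $\sigma$ and $x_0=e_1=(1,0)$ ends at a point where $\nabla f=-Q$.*

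*(iii) The function $\psi$ vanishes at $e_1$, near $0$, and on the ray $\mathbb R_+Q$.*

The proof is given in Appendix A. The idea is as follows. After two overshooting steps, the iterate is back on the side of the minimizer where it started. There, convexity forces a slope that drives it towards the minimizer, unless it turns away from the initial direction. Turning costs distance, and the cost is lower when the angle is divided among more turns. The proximal operator provides one turn more than the gradient method has.

### 4.2. Amplification

We write points of $\mathbb R^3$ as $(z,\tau)$ with $z\in\mathbb R^2$, and put $e=(0,0,1)$.

**Lemma 4.** *There exist a finite sequence $\mathbf a$ of positive steplengths with first entry $4$ and last entry $2$, an integer $T\ge2$, and polyhedral convex functions $\Phi,\Psi:\mathbb R^3\to[0,\infty)$ with the following properties.*

*(i) For every $f\in\mathcal S$ and every $x$, the path of the gradient method from $x$ with steplengths $\mathbf a$ has length at most $\frac T2\|\nabla f(x)\|$.*

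*(ii) $\Phi(z,\tau)\ge\tau$ everywhere. On the ray $\mathbb R_+e$ one has $\Phi=\tau$ and $\Psi=0$.*

*(iii) Run (3) with $f=\operatorname{env}\Phi$, $g=\Psi$, $x_0=Te$ and steplengths $(1^{T-1},\mathbf a)$. Let $X$ be the iterate before the last step. Then $\|X\|\ge100T$ and $\Phi$ is $\|X\|/100$-Lipschitz. The feet of the iterates preceding $X$ have norm at most $\|X\|/20$. These feet, and $X$ itself, satisfy $|\tau|\le T+1$.*

*Proof.* Take the objects of Proposition 1 and fix $\Gamma<\Gamma_1<\Gamma_2<v$. We use

$$\mathbf a=(4,\beta,\sigma,\beta,\sigma,\beta,\dots,\sigma,\beta,2)$$

with $m$ copies of $\sigma$, where first $\beta$ and then $m$ is chosen large.

*Step 1: the gradient method.* Apply the steplengths $(\beta,\sigma)$ from a point $x$ with gradient $q$. The function $f-\langle q,\cdot\rangle\in\mathcal S$ is minimized at $x$, and the first step moves a distance $\beta\|q\|$ away from $x$.

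From there, run $\sigma$ for both $f$ and $f-\langle q,\cdot\rangle$. A step of length $\alpha$ increases the distance $D$ between the two runs to at most $(1+\alpha)D+\alpha\|q\|$. By Proposition 1(i), the final gradient of $f$ thus has norm at most $(\Gamma\beta+C_0)\|q\|$, where $C_0$ depends only on $\sigma$.

For large $\beta$ we have $\Gamma\beta+C_0\le\Gamma_1\beta$ and $\Gamma_1\beta\ge2$. Summing a geometric series, we find that (i) holds with

$$T=\lceil C_1(\Gamma_1\beta)^m\rceil,\tag{7}$$

where $C_1\ge2$ is independent of $m$. Applying (i) to a linear function shows that the entries of $\mathbf a$ sum to at most $T/2$.

*Step 2: stability of the block.* Replace $\varphi$ by $(\varphi-\delta)_+$ and consider the inexact planar iteration

$$z_{n+1}=\operatorname{prox}_{\alpha_n\psi}\big(z_n-\alpha_n\nabla\operatorname{env}\varphi(z_n)\big)+\alpha_n\zeta_n,\qquad z_0=e_1,\quad\|\zeta_n\|\le\eta.\tag{8}$$

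Put $\gamma=(v-\Gamma_2)/3$. By Lemma 2(iii) and continuity, we can fix $\delta>0$ and then $0<\eta\le\min(\gamma,1/100)$ so that:

- both $\varphi$ and $\psi$ vanish on the disc of radius $\eta$;
- every run of (8) with steplengths $\sigma$ ends at a point $z$ with $\|\nabla\operatorname{env}\varphi(z)+Q\|\le\gamma$.

Let $C\ge1$ bound the iterates of these runs and the Lipschitz constants of $\varphi$ and $\psi$. Since $\operatorname{prox}_{\beta\psi}(\beta Q)=\beta Q$, one more step of (8) with length $\beta$ ends within $C+2\gamma\beta$ of $\beta Q$. Its norm is therefore at least $\Gamma_2\beta$ if $\gamma\beta\ge C$.

Fix $\beta$ so large that this condition and those of Step 1 hold, together with $\eta\beta\ge4$ and $\eta\Gamma_2\beta\ge2C+2$.

*Step 3: the first scale.* Start with

$$\Phi_0(z,\tau)=\max\{0,\ \tau,\ -\tau-\langle e_1,z\rangle\},\qquad\Psi_0=0.$$

The gradient of $\operatorname{env}\Phi_0$ at $\tau e$ is $e$ for $\tau\ge1$. The unit steps therefore lead from $Te$ to $e$, and the step of length $4$ leads to $-3e$. The foot of $-3e$ is $(e_1,-2)$, so the gradient there is $(-e_1,-1)$. The first step of length $\beta$ ends at $X_0=(\beta e_1,\beta-3)$.

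*Step 4: the further scales.* Suppose $\Phi_j,\Psi_j$ have been constructed. Let $X_j=(Z_j,\tau_j)$ be the iterate after $j$ further blocks $(\sigma,\beta)$, and put $\lambda_j=\|Z_j\|$. Assume that:

- $\Phi_j$ and $\Psi_j$ are $\eta\lambda_j/2$-Lipschitz;
- all iterates before $X_j$, and their feet, satisfy $\|z\|\le\eta\lambda_j$.

These conditions hold for $j=0$. Let $U$ be the rotation with $UZ_j=\lambda_je_1$, and set

$$\Phi_{j+1}=\Phi_j+\lambda_j^2\,\varphi(Uz/\lambda_j),\qquad\Psi_{j+1}=\Psi_j+\lambda_j^2\,\psi(Uz/\lambda_j).$$

By Lemma 2(i) and $\psi(e_1)=0$, the iterates up to and including $X_j$ do not change. By Lemma 2(ii), the subsequent vectors $Uz/\lambda_j$ obey (8), with $\Phi_j$ and $\Psi_j$ each contributing at most $\eta/2$ to the error. Hence $\lambda_{j+1}\ge\Gamma_2\beta\lambda_j$.

The new Lipschitz constants are at most $(C+1)\lambda_j$. The new iterates before $X_{j+1}$, and their feet, satisfy $\|z\|\le(2C+1)\lambda_j$. By the choice of $\beta$, both conditions hold for $j+1$.

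Finally, set $\Phi=\Phi_m$, $\Psi=\Psi_m$ and $X=X_m$. Since $\lambda_m\ge\beta(\Gamma_2\beta)^m$ and $\Gamma_2>\Gamma_1$, equation (7) gives $\lambda_m\ge100T$ for large $m$.

All added terms are non-negative, depend only on $z$, and vanish at $z=0$. This proves (ii). It also shows that the $\tau$-component of every gradient lies in $[-1,1]$ and that the proximal steps leave $\tau$ unchanged. Thus $|\tau|\le T$ at the iterates and $|\tau|\le T+1$ at their feet. The feet in (iii) have norm at most $\lambda_m/100+T+1\le\|X\|/20$. □

The next lemma allows us to choose the destination of the last step.

**Lemma 5.** *Let $h$ be convex and $\|X\|/10$-Lipschitz, where $X\ne0$, and let $\|Y\|\le\|X\|/10$. There is a function $W$, the positive part of an affine function, that vanishes on the ball of radius $\|X\|/10$ about $0$ and satisfies*

$$\operatorname{prox}_{h+W}(X)=\tfrac12(X+Y).$$

*Thus a gradient step of length $2$ for $\operatorname{env}(h+W)$ maps $X$ to $Y$.*

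*Proof.* Put $\lambda=\|X\|$, $y=(X+Y)/2$ and $q=(X-Y)/2$. Choose $p\in\partial h(y)$ and let

$$W=\big(\langle q-p,\cdot\rangle-\lambda^2/8\big)_+.$$

We have $\|q\|,\|y\|\le0.55\lambda$ and $\|p\|\le0.1\lambda$. So $\|q-p\|\le0.65\lambda$, and $W$ vanishes on the ball. Moreover,

$$\langle q-p,y\rangle\ge(0.99/4-0.055)\lambda^2>\lambda^2/8.$$

Hence $\nabla W(y)=q-p$, and $X-y=q\in\partial(h+W)(y)$. □

### 4.3. A periodic steplength sequence

**Theorem 2.** *There is a sequence of positive steplengths, periodic with some period $P$, with the following properties.*

*(a) For every $f\in\mathcal S$ with a minimizer $\hat x$, the gradient method converges to a minimizer, and*

$$f(x_n)-f(\hat x)\le\frac{\|x_0-\hat x\|^2}{k}\qquad\text{for all }k\ge1,\ n\ge kP.$$

*Moreover, $\|x_{kP}-\hat x\|$ is non-increasing in $k$.*

*(b) There exist a function in $\mathcal S$ on $\mathbb R^4$, a polyhedron on which it attains its minimum, and a feasible starting point, such that the projected gradient iterates are periodic and none of them is a minimizer.*

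*(c) If $k\ge1$ periods are followed by any finite sequence of positive steplengths with sum $S\ge0$, the resulting method (3) satisfies*

$$E_{\rm con}=E_{\rm comp}\ge\frac{2^k-S-1}{P}.$$

*Proof.* The period is $(1^{T-1},\mathbf a)$ from Lemma 4. In particular $P\ge T$.

(a) Write $f=\operatorname{env}\varphi$, and normalize $\hat x=0$ and $f(0)=0$. Let $\xi_k=x_{kP}$. Let $p_k$ and $q_k$ be the foot and the gradient of $x_{kP+T-1}$, and put

$$H_k=2T\varphi(p_k)+T^2\|q_k\|^2.$$

Lemma 3 with $w=0$ gives $\|p_k\|^2+H_k\le\|\xi_k\|^2$.

The first step of $\mathbf a$ ends at $p_k-3q_k$, whose squared norm is at most $\|p_k\|^2+9\|q_k\|^2$ by (2). Each later step increases the squared norm by at most the square of the distance travelled, because $\langle\nabla f(x),x\rangle\ge0$. By Lemma 4(i),

$$\|\xi_{k+1}\|^2\le\|p_k\|^2+\tfrac14T^2\|q_k\|^2\le\|\xi_k\|^2-\tfrac34H_k.\tag{9}$$

Lemma 4(i) also shows that all iterates from $x_{kP+T-1}$ to $\xi_{k+1}$ lie within $\frac T2\|q_k\|$ of $p_k$. Applying Lemma 3 in the next period with $w=p_k$, we get

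$$H_{k+1}\le2T\varphi(p_k)+\tfrac14T^2\|q_k\|^2\le H_k.$$

Together with (9), this yields $H_{k-1}\le4\|x_0\|^2/(3k)$.

For the same iterates,

$$f(x)\le\varphi(p_k)+\tfrac12\|x-p_k\|^2\le\tfrac12H_k,$$

and the following unit steps do not increase $f$. Hence $f(x_n)\le H_{k-1}/2$ for $n\ge kP$, which proves the rate.

Inequality (9) holds relative to every minimizer, and every limit point of $(\xi_k)$ is a minimizer. So $(\xi_k)$ converges to a minimizer. By continuity of the $P$ step maps, the whole sequence converges to it.

(b) Consider problem (6) for $f=\operatorname{env}\Phi$ and $g=\Psi$, with starting point $(Te,0)$. The set $C_\varepsilon$ is a polyhedron contained in $\{t\ge0\}$. Let $(X^\varepsilon,t^\varepsilon)$ be the iterate after $P-1$ steps. By Theorem 1 and Lemma 4(iii), we can fix $\varepsilon$ so small that:

- $t^\varepsilon\le2/\varepsilon$;
- $\Phi$ is $\|X^\varepsilon\|/10$-Lipschitz;
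- $Te$ and the feet of the $x$-components of all earlier iterates have norm at most $\|X^\varepsilon\|/10$.

Apply Lemma 5 to $\Phi$, $X^\varepsilon$ and $Y=Te$, and replace $\Phi$ by $\Phi+W$. By Lemma 2(i), the first $P-1$ steps do not change. The last gradient step now ends at $(Te,t^\varepsilon-2/\varepsilon)$. Its projection onto $C_\varepsilon$ is $(Te,0)$, so the iterates are periodic.

The minimum value is $0$, attained at the origin, while the value at $(Te,0)$ is $T-\frac12$. A minimizer is fixed by every step, so the cycle cannot contain one.

(c) We connect $k$ copies of the problem in Lemma 4, doubling the scale each time. Let $c_i=2$ for $0\le i<k-1$, and $c_{k-1}=2^{1-k}$. Apply Lemma 5 on $\mathbb R^3\times\mathbb R$ to the function $\Phi(x)+c_i\tau'$, the point $(X,0)$ and the target $(0,2T)$. This gives functions $W_i$ that vanish on the ball of radius $\|X\|/10$ and satisfy

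$$(X/2,-T)\in\big(\partial\Phi(X/2)\times\{c_i\}\big)+\partial W_i(X/2,T).\tag{10}$$

In particular, $W_i$ is non-increasing in its last argument.

The variables are $x^0,\dots,x^{k-1}\in\mathbb R^3$ and $\tau^k\in\mathbb R$. For $i<k$ write $\tau^i=\langle e,x^i\rangle$. Define

$$\tilde\Phi=\sum_{i<k}4^i\Big[\Phi(2^{-i}x^i)+W_i(2^{-i}x^i,2^{-i}\tau^{i+1})\Big]+(\tau^k)_+,\qquad\tilde\Psi=\sum_{i<k}4^i\Psi(2^{-i}x^i).$$

Take $f=\operatorname{env}\tilde\Phi$ and $g=\tilde\Psi$. All terms are non-negative and vanish at the origin, so the origin is a minimizer with value $0$. Start with $x^0=Te$ and all other variables zero.

We claim that period $i<k$ starts with $x^i=2^iTe$ and all other variables zero. Assume this for some $i$. During the next $P-1$ steps, $2^{-i}x^i$ follows the run of Lemma 4 and the other variables stay zero. Indeed, at the proposed feet every term of $\tilde\Phi$ vanishes except the $i$th copy of $\Phi$. For $W_i$ this follows from the bound $\|X\|/20$ on the feet. For $W_{i-1}$ it follows from $2(T+1)\le\|X\|/10$. The other terms of $\tilde\Psi$ vanish at the proposed iterates, so Lemma 2(i) applies.

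At the last step, consider the point with $x^i=2^iX/2$ and $\tau^{i+1}=2^iT$, all remaining coordinates being zero. The terms $W_j$ with $j\ne i$ vanish there. The next copy of $\Phi$, or $(\tau^k)_+$ if $i=k-1$, has the subgradient $2^ic_i$ in the direction of $\tau^{i+1}$. By (10), this point is the foot of the current iterate.

The step of length $2$ therefore ends with $\tau^{i+1}=2^{i+1}T$ and all other coordinates zero. Since $\tilde\Psi$ vanishes there, the proximal step has no effect. This proves the claim, and shows that $\tau^k=2^kT$ after $k$ periods.

The $\tau^k$-component of $\nabla f$ is at most $1$ everywhere, and $g$ does not depend on $\tau^k$. So $\tau^k\ge2^kT-S$ at the final iterate. From $\tilde\Phi\ge\tau^k$ we get $F\ge\tau^k-\frac12$. The initial distance to the origin is $T$, and hence

$$E_{\rm comp}\ge\frac{2^kT-S-\frac12}{T^2}\ge\frac{2^k-S-1}{T}.$$

As $E_{\rm comp}\ge0$ and $T\le P$, the stated bound follows. Theorem 1 gives $E_{\rm con}=E_{\rm comp}$. □

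**Remark 2.** These steplengths lie in a compact subinterval of $(0,\infty)$. If they are combined with the Armijo search along the proximal direction, every limit point is a minimizer by [1, Theorem 4]. Theorem 2 shows that this search cannot in general be omitted, even for steplengths that never need it when $g=0$.

## 5. Application to accelerated schedules

One might hope that at least the fastest unconstrained schedules always transfer. Put $p=\log_2(1+\sqrt2)$. We use the following result from [4]. For $r=2^s-1$, the silver schedule consists of $r$ positive steplengths with sum $(1+\sqrt2)^s-1$, and it satisfies $E_{\rm unc}\le1/(2r^p)$. The exponent $p$ cannot be improved [5].

**Corollary 1.** *There are constants $c,C>0$ such that, for every sufficiently large $n$, some sequence of $n$ positive steplengths satisfies*

$$E_{\rm unc}\le Cn^{-p}\qquad\text{and}\qquad E_{\rm con}=E_{\rm comp}\ge2^{cn}.$$

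*Proof.* Take $k=\lfloor n/(2P)\rfloor$ periods from Theorem 2. Append the longest silver schedule that fits, which has at least $n/4$ steps, and complete the sequence with unit steps.

For the gradient method, the periods do not increase the distance to a minimizer, and the final unit steps do not increase $f$. This gives the first bound. The steplengths after the periods sum to $O(n^2)$, so Theorem 2(c) gives the second. □

## 6. Conclusions

The two usual extensions of a steplength rule behave in opposite ways. Replacing projections by proximal operators preserves the worst-case error of every scheme of the form (5), so such bounds need only be proved for constraints. Introducing a constraint, on the other hand, can turn a universally convergent rule into one that cycles, and an optimal polynomial rate into exponential growth. Consequently, no general theorem can deduce convergence of (3) from convergence of the gradient method with the same steplengths. Some structure of the schedule or of its proof must be used, as in [6, 7].

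The period we construct is very long, and we have not tried to shorten it. It remains open how short such a period can be, and which steplength sequences do transfer.

## Appendix A. Proof of Proposition 1

The block is

$$\sigma=(A+1,\ B+1,\ 1^{N-1},\ 2).\tag{A.1}$$

Throughout the appendix, $R=AB$.

### A.1. The unconstrained bound

**Lemma 6.** *Let $A,B>1$, and let $1\le K<N$ be integers with $R\ge2K$. Put*

$$c_{-1}=(R-K)A^2-R,\qquad c_0=R\,\frac{B-1}{B+1},\qquad c_k=R+2(k-1)(R-k)\quad(1\le k\le K).$$

*If $c_{-1}>0$ and $K\sum_{k=-1}^K1/c_k\le1$, then Proposition 1(i) holds for (A.1) with*

$$\Gamma=\frac{R-K}{N-K}.$$

*Proof.* Write $f=\operatorname{env}\varphi$, with $\hat x=0$ and $\varphi(0)=0$. Let $y_i$ and $q_i$ be the foot and the gradient of $x_i$. Then

$$x_1=y_0-Aq_0,\qquad z_0:=x_2=y_1-Bq_1.$$

Define $z_k$ and $Q_k$ as in Lemma 3, and set

$$w_{-2}=q_0,\qquad w_{-1}=-\frac{x_1}A,\qquad w_k=\frac{z_k}{R-k}\quad(0\le k\le K),\qquad D_k=w_{k-1}-w_k.$$

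In particular, $D_{-1}=y_0/A$ and $D_0=-(1+1/B)y_1/A$. Expanding squares and using $\langle q_i,y_i\rangle\ge0$ gives

$$\|w_{-1}\|^2\le\|q_0\|^2+\|D_{-1}\|^2,\qquad R\|w_0\|^2\le R\|w_{-1}\|^2-c_0\|D_0\|^2.\tag{A.2}$$

Let $V_0=R\|w_0\|^2$ and, for $1\le k\le K$,

$$V_k=(R-2k)\|w_k\|^2+\frac{2k}{R-k}\varphi(z_k).$$

Fix $k$ and write $\rho=R-k+1$. Then

$$Q_k=w_k+\rho D_k,\qquad\frac k{R-k}-\frac{k-1}\rho=\frac R{\rho(R-k)}.$$

By (2) and (4), where (4) is not needed for $k=1$,

$$\begin{aligned}V_k-V_{k-1}\le{}&(R-2k)\|w_k\|^2-(R-2k+2)\|w_k+D_k\|^2\\&+\frac{2R}\rho\langle w_k+\rho D_k,w_k\rangle-\frac{2(k-1)}\rho\|w_k+\rho D_k\|^2\\={}&-c_k\|D_k\|^2.\end{aligned}\tag{A.3}$$

In the last line, the coefficients of $\|w_k\|^2$ and $\langle w_k,D_k\rangle$ have cancelled.

The subgradient inequality at $y_0$, with $\varphi(y_0)\ge0$, gives $\varphi(z_K)\ge\langle q_0,z_K-y_0\rangle$. Therefore

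$$V_K\ge(R-K)\|w_K\|^2+K\|q_0\|^2-K\|q_0-w_K\|^2-\frac{2K}{R-K}\langle q_0,y_0\rangle.\tag{A.4}$$

Combine (A.2)–(A.4) with $\|q_0\|^2=\|x_0\|^2-A^2\|D_{-1}\|^2-2\langle q_0,y_0\rangle$. This yields

$$\begin{aligned}(R-K)\big(\|w_K\|^2-\|x_0\|^2\big)\le{}&K\Big\|\sum_{k=-1}^KD_k\Big\|^2-\sum_{k=-1}^Kc_k\|D_k\|^2\\&-2\Big(R-K-\frac K{R-K}\Big)\langle q_0,y_0\rangle.\end{aligned}$$

The right-hand side is non-positive, by the Cauchy–Schwarz inequality and the hypotheses. Thus $\|z_K\|\le(R-K)\|x_0\|$.

Lemma 3, started at $z_K$, now gives $\|Q_N\|\le\Gamma\|x_0\|$. The vector $Q_N$ is the gradient after the $N-1$ unit steps, and the last step of length $2$ does not increase its norm. □

### A.2. Choice of the parameters

Let $h(k)=\sum_{i=1}^k1/(2i-1)$, with $h(0)=0$. For a positive integer $j$, put

$$M=2j,\qquad K=5j,\qquad N=\big\lceil K\big(h(K)+\tfrac54\big)\big\rceil,\qquad A=\sqrt N,\qquad J=h(M)+2.$$

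As $j\to\infty$, we have $h(K)\to\infty$, $J=O(\ln N)$ and $h(K)-h(M)\to\frac12\ln\frac52<0.46$. For large $j$, therefore,

$$\frac NK<J-\frac15,\qquad N-M>2MJ,\qquad A>20(J+2).\tag{A.5}$$

For $B=\sqrt N$, that is $R=N$, the bound $c_k\ge(2k-1)(R-k)$ for $k\ge1$ gives

$$\sum_{k=-1}^K\frac R{c_k}\le\frac R{c_{-1}}+\frac{B+1}{B-1}+h(K)+\frac K{R-K}=h(K)+1+o(1)<\frac RK.$$

Fix $j$ so large that (A.5) holds and the hypotheses of Lemma 6 hold strictly for $B=\sqrt N$. They then hold for all nearby values of $B$.

We now introduce a small angle $\theta>0$. All $O(\cdot)$ terms below refer to $\theta\to0$ with $j$ fixed.

### A.3. The planar problem

*The trajectory.* Let $n(\omega)=(\cos\omega,\sin\omega)$, and set

$$\omega_k=\big(2+h(\min(k,M))\big)\theta,\qquad\Delta_k=\omega_k-\omega_{k-1},\qquad v=\cos(J\theta).$$

Thus $\Delta_k=\theta/(2k-1)$ for $1\le k\le M$, and $\Delta_k=0$ for $k>M$. Define radii backwards by $r_N=0$, $r_{N-1}=v$ and

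$$r_{k-1}\cos\Delta_k-2r_k+r_{k+1}\cos\Delta_{k+1}=0\qquad(1\le k<N).\tag{A.6}$$

Then $r_k=N-k+O(\theta^2)$, and $r_k=v(N-k)$ for $k\ge M$. Put

$$z_k=r_kn(\omega_k),\qquad Q_k=z_{k-1}-z_k,\qquad Q=Q_N=v\,n(J\theta),$$

and define the remaining parameters by

$$R=\frac{r_0}{1-1.1\,\theta^2},\qquad B=\frac RA.$$

Since $R=N+O(\theta^2)$, Lemma 6 applies for small $\theta$. This proves Proposition 1(i).

*The inequality $\Gamma<v$.* Summation by parts and (A.6) give

$$\begin{aligned}r_0-Nv&=\sum_{k=1}^{N-1}k\,(r_{k-1}-2r_k+r_{k+1})\\&=\sum_{k=1}^M\big(kr_{k-1}+(k-1)r_k\big)(1-\cos\Delta_k)\le\tfrac12Nh(M)\theta^2+O(\theta^4).\end{aligned}$$

Hence $R\le Nv+\frac12N(J+\frac15)\theta^2+O(\theta^4)$, and

$$(N-K)(v-\Gamma)=Nv-R+K(1-v)\ge\tfrac12\big(KJ^2-N(J+\tfrac15)\big)\theta^2+O(\theta^4).$$

By the first inequality in (A.5), this is positive for small $\theta$.

*The function $\varphi$.* Let $\kappa=1.05$ and $A'=R/(B+1)<A$, and put

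$$x_1=-Ae_1,\qquad y_1=A'(-\kappa\theta^2,\theta),\qquad q_1=x_1-y_1.$$

Define

$$\varphi(z)=\max_{V\in\mathcal V}\langle V,z\rangle,\qquad\mathcal V=\{0,\ e_1,\ q_1,\ -Q,\ Q_1,\dots,Q_N\}.$$

We claim that the feet of $e_1$, $x_1$, $z_{k-1}$ and $-Q$ are $0$, $y_1$, $z_k$ and $0$, respectively. Every element of $\mathcal V$ belongs to $\partial\varphi(0)$. It therefore suffices to show that $q_1$ attains the maximum at $y_1$, and that $Q_k$ attains it at $z_k$ for $1\le k<N$.

We first treat $y_1$. One has

$$Q_k=\big(1+O(\theta^2),\ \omega_{k-1}-(N-k)\Delta_k+O(\theta^3)\big).$$

So each $V\in\mathcal V\setminus\{q_1\}$ has first coordinate at least $-1+O(\theta^2)$ and second coordinate at most $J\theta+O(\theta^3)$. Thus

$$\langle V,y_1\rangle\le A'(\kappa+J)\theta^2+O(\theta^4),\qquad\langle q_1,y_1\rangle=A'(A\kappa-A')\theta^2+O(\theta^4).$$

Since $A\kappa-A'>A/20>J+\kappa$, the maximum is attained by $q_1$.

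Next we compare the vectors $Q_k$ with each other. By (A.6),

$$Q_{k+1}-Q_k=t_k\,n(\omega_k+\tfrac\pi2),\qquad t_k=r_{k-1}\sin\Delta_k-r_{k+1}\sin\Delta_{k+1}\ge0.$$

The sign holds because the radii and the increments $\Delta_k$ are non-increasing. It follows that

$$\langle Q_{k+1}-Q_k,z_i\rangle=t_kr_i\sin(\omega_i-\omega_k)$$

is non-negative for $k<i$ and non-positive for $k\ge i$. Hence $\langle Q_k,z_i\rangle$ is largest for $k=i$.

For small $\theta$ and $1\le k<N$, the number $\langle Q_k,z_k\rangle$ is positive, whereas $\langle q_1,z_k\rangle$ and $\langle-Q,z_k\rangle$ are negative. It remains to compare $Q_k$ with $e_1$, that is, to show

$$\mu_k:=\langle Q_k,n(\omega_k)\rangle\ge\cos\omega_k.\tag{A.7}$$

By (A.6), $\mu_k=r_{k-1}\cos\Delta_k-r_k=r_k-r_{k+1}\cos\Delta_{k+1}$. For $k\ge M$, both sides of (A.7) equal $v$. For $k<M$,

$$\mu_k-\mu_{k+1}=(r_k+r_{k+1})(1-\cos\Delta_{k+1})\ge(N-M)\Delta_{k+1}^2+O(\theta^4),$$

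while $\cos\omega_k-\cos\omega_{k+1}\le J\theta\Delta_{k+1}$. Since $\Delta_{k+1}>\theta/(2M)$ and $N-M>2MJ$, the first difference exceeds the second for small $\theta$. Backward induction proves (A.7), and with it the claim on the feet.

*The function $\psi$.* The second gradient step ends at

$$u=x_1-(B+1)q_1=R(1-\kappa\theta^2,\theta).$$

Define

$$\psi(z)=\frac{\langle u-z_0,\,z-z_0\rangle_+}{B+1},$$

so that $\operatorname{prox}_{(B+1)\psi}(u)=z_0$. Since $z_0=R(1-1.1\theta^2)\,n(2\theta)$, the normal vector is

$$\nu=\frac{u-z_0}{R\theta}=\big(2.05\,\theta+O(\theta^3),\ -1+O(\theta^2)\big).$$

Consequently, $\psi$ vanishes on the half-plane

$$\langle\nu,z\rangle\le\langle\nu,z_0\rangle=\frac{N\theta}{20}+O(\theta^3),$$

which contains a neighbourhood of $0$.

For $k\ge1$ we have $\omega_k\ge3\theta$, so

$$\langle\nu,n(\omega_k)\rangle=2.05\,\theta-\omega_k+O(\theta^3)<0.$$

The half-plane therefore contains $z_1,\dots,z_N$ and the ray $\mathbb R_+Q$. It also contains $x_1$, $e_1$ and $-Q$, because their inner products with $\nu$ are at most $J\theta$ and $N>20J$. This proves Proposition 1(iii).

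Finally, run (3) with $f=\operatorname{env}\varphi$, $g=\psi$ and the steplengths (A.1). By the description of the feet, the iterates are

$$e_1,\quad x_1,\quad z_0,\quad z_1,\quad\dots,\quad z_{N-1}=Q,\quad-Q.$$

The proximal operator moves the point only in the second step. The last iterate has foot $0$, so its gradient is $-Q$. This proves Proposition 1(ii). □
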